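\documentclass[final,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{notation}{Notation}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\setlist[enumerate]{label=(\textit{\roman*})}

\begin{document}

\title{\LARGE A short proof of the linear convergence of a restart scheme for accelerated first order methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accelerated first order methods converge linearly under a quadratic functional growth condition if they are suitably restarted.
Alamo, Krupa and Limon introduced a restart scheme that achieves this without knowing the growth parameter, and bounded its total number of iterations by dividing the restarts into blocks of geometrically growing cost.
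This paper gives a simpler proof of their theorem, in which a single weighted inequality is summed over the whole execution.
The algorithm is unchanged and no assumption is added.
The resulting bound is slightly stronger: its leading factor is $4/3$ instead of $e/2$.
\end{abstract}

\begin{IEEEkeywords}
Convex Optimization, Restart Schemes, Quadratic Functional Growth, Iteration Complexity.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Accelerated first order methods (AFOMs), such as the fast gradient method \cite{Nesterov83} and FISTA \cite{Beck09}, reduce the optimality gap of a convex problem at the rate $O(1/k^2)$.
If the objective has quadratic functional growth (QFG), an accelerated linear rate is obtained by interrupting the method from time to time and launching it again from the current point.
The difficulty is to decide when.

The available rules differ in the information they need.
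The tests of \cite{ODonoghue} need no growth parameter, but are heuristic.
The fixed period of \cite[\S 5.2.2]{Necoara} is computed from the QFG parameter, and the scheme of \cite{Fercoq} starts from a guess of it.
Unknown parameters can also be handled by a grid search \cite{Roulet} or by running several copies of the method \cite{Renegar}, \cite{Wu}.
The schemes for FISTA in \cite{AKL19} and \cite{Aujol} choose the length of each run from observed objective values.
In \cite{AKL}, Alamo, Krupa and Limon give a scheme of this last type for a general AFOM.
Their main result, \cite[Theorem 1]{AKL}, is an iteration bound within a small factor of that of the best fixed period.

Most of their proof is devoted to the total number of iterations, and proceeds in four stages.
An auxiliary piecewise function is minimized \cite[Lemma 2]{AKL}.
Four estimates are derived for stretches of restarts along which the run length grows by a factor smaller than $\sqrt{15}$ \cite[Lemma 3]{AKL}.
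It follows by contradiction that the run length grows by this factor over every sufficiently long stretch \cite[Lemma 1]{AKL}.
Finally, the execution is cut into blocks, whose costs are compared with a geometric series.
We know of no essentially different proof; the other works cited above analyze other schemes.

This article replaces the four stages with one summation.
We give each restart a weight that vanishes exactly when the restart rule guarantees no progress.
The weighted progress then obeys an inequality that holds at every restart and follows from $\ln t\leq t-1$.
Adding these inequalities yields the theorem.

The new ingredient is the choice of weights.
The scheme, the arguments for termination and for the length of a single run, and the idea of taking logarithms of ratios of successive decreases come from \cite{AKL}.
Summation by parts of a bounded sequence against varying weights is classical, and appears for instance in the analysis of online gradient descent \cite{Zinkevich}.
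Everything needed for the theorem is proved below.

Section \ref{sec:problem} fixes the setting.
Section \ref{sec:scheme} recalls the scheme, and Section \ref{sec:main} states the key lemma and the theorem.
Section \ref{sec:conclusions} concludes, and the Appendix contains the proofs for Sections \ref{sec:scheme} and \ref{sec:main}.

\subsubsection*{Notation}
We fix a norm $\|\cdot\|$ on $\R^n$.
We write $\Z_i^j$ for the set of integers $k$ with $i\leq k\leq j$, and $\lfloor\cdot\rfloor$, $\lceil\cdot\rceil$ for the floor and ceiling functions.
The set on which $f$ is finite is $\mathrm{dom}(f)$.

\section{Problem statement}\label{sec:problem}

Let $f:\R^n\to(-\infty,\infty]$ be proper, closed and convex, and suppose that the minimum
\begin{equation*}
f^*=\min_{x\in\R^n}f(x)
\end{equation*}
is attained. Let $\cA$ be an iterative method for this problem.

\begin{notation}
We write $\bar x$ for a minimizer of $f$ nearest to $x$, and $\cA(x_0,k)$ for the $k$-th iterate of $\cA$ started at $x_0$.
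The level sets of $f$ are $V_f(\rho)\doteq\{x\in\R^n: f(x)-f^*\leq\rho\}$.
\end{notation}

\begin{assumption}\label{assum}
The function $f$ and the method $\cA$ satisfy:
\begin{enumerate}
\item For each $\rho>0$ there is $\mu_\rho>0$ such that
\begin{equation*}
f(x_0)-f^*\geq\frac{\mu_\rho}{2}\|x_0-\bar x_0\|^2,\quad\forall x_0\in V_f(\rho).
\end{equation*}
\item There is $a_f>0$ such that, for all $x_0\in\mathrm{dom}(f)$ and $k\geq1$,
\begin{equation*}
f(\cA(x_0,k))-f^*\leq\frac{a_f}{(k+1)^2}\|x_0-\bar x_0\|^2.
\end{equation*}
\end{enumerate}
\end{assumption}

This is \cite[Assumption 1]{AKL} without its sufficient decrease condition on the first iterate of $\cA$, which we do not need.
From now on $\rho>0$ is fixed and
\begin{equation*}
n_\rho\doteq\max\left\{\frac12,\sqrt{\frac{2a_f}{\mu_\rho}}\right\}.
\end{equation*}

The assumption enters only through the next property.
When $y$ is a minimizer it is the usual restart estimate \cite[\S 5.2.2]{Necoara}.
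The replacement of $f^*$ by a later objective value is used in \cite{AKL} and in \cite[\S 3.2.2]{Aujol}.

\begin{property}\label{prop:contraction}
Under Assumption \ref{assum}, let $x_0\in V_f(\rho)$ and $k\geq1$, and let $x,y$ satisfy
$f(y)\leq f(x)\leq\min\{f(x_0),f(\cA(x_0,k))\}$. Then,
\begin{equation*}
f(x)-f(y)\leq\left(\frac{n_\rho}{k+1}\right)^2\big(f(x_0)-f(y)\big).
\end{equation*}
\end{property}

\begin{proof}
Let $\theta\doteq n_\rho^2/(k+1)^2$.
If $\theta\geq1$, the claim follows from $0\leq f(x)-f(y)\leq f(x_0)-f(y)$.
Let $\theta<1$.
The two parts of Assumption \ref{assum} give $f(x)-f^*\leq\theta(f(x_0)-f^*)$, so
\begin{equation*}
f(x)\leq\theta f(x_0)+(1-\theta)f^*\leq\theta f(x_0)+(1-\theta)f(y).\qedhere
\end{equation*}
\end{proof}

\section{The restart scheme}\label{sec:scheme}

Algorithms \ref{alg:inner} and \ref{alg:outer} are those of \cite{AKL}.
The first performs one run of $\cA$ and keeps the best point found.
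It makes at least $n$ iterations, and stops once the second half of the run has gained at most a third of what the first half gained.
By construction, its output satisfies $m\geq\max\{1,n\}$ and
\begin{equation}\label{eq:best}
f(z)\leq\min\{f(r),f(\cA(r,m))\}.
\end{equation}
The second chains these runs, choosing the minimum length $n_j$ of each from the two preceding ones.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{One run, $[z,m]=\cA_d(r,n)$ \cite{AKL}}\label{alg:inner}
\KwIn{$r\in\mathrm{dom}(f)$, $n\in\R$}
$x_0\gets r$, $k\gets0$\;
\Repeat{$k\geq n$ and $f(x_\ell)-f(x_k)\leq\frac13\big(f(x_0)-f(x_\ell)\big)$}{
$k\gets k+1$, $\ell\gets\lfloor k/2\rfloor$\;
$x_k\gets\begin{cases}\cA(x_0,k)&\text{if }f(\cA(x_0,k))\leq f(x_{k-1})\\ x_{k-1}&\text{otherwise}\end{cases}$\;
}
\KwOut{$z\gets x_k$, $m\gets k$}
\end{algorithm}

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{The restart scheme \cite{AKL}}\label{alg:outer}
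\KwIn{$z_0\in\mathrm{dom}(f)$, $\epsilon>0$}
$m_0\gets1$, $m_{-1}\gets1$, $j\gets-1$\;
\Repeat{$f(z_j)-f(z_{j+1})\leq\epsilon$}{
$j\gets j+1$\;
$s_j\gets\begin{cases}\sqrt{\dfrac{f(z_{j-1})-f(z_j)}{f(z_{j-2})-f(z_j)}}&\text{if }j\geq2\\ 0&\text{otherwise}\end{cases}$\;
$n_j\gets\max\{m_j,4s_jm_{j-1}\}$\;
$[z_{j+1},m_{j+1}]\gets\cA_d(z_j,n_j)$\;
}
\KwOut{$z_{out}\gets z_{j+1}$, $j_{out}\gets j$}
\end{algorithm}

The length of one run is controlled as in \cite[Property 3]{AKL}.

\begin{property}\label{prop:run}
Under Assumption \ref{assum}, if $r\in V_f(\rho)$ and $n\leq\lceil4n_\rho\rceil$, then the call $\cA_d(r,n)$ terminates with $m\leq\lceil4n_\rho\rceil$.
\end{property}

\begin{proof}\renewcommand{\qedsymbol}{}
See Appendix \ref{app:run}.
\end{proof}

\section{Iteration complexity}\label{sec:main}

Let $d_j$ be the decrease of $f$ in the run of length $m_j$, measured in units of $\epsilon$.
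Then $s_j^2=d_j/(d_{j-1}+d_j)$, and the rule $m_{j+1}\geq4s_jm_{j-1}$ becomes inequality \eqref{eq:rule} below.
The total cost is therefore governed by the following fact about real sequences, which is our main contribution.

\begin{lemma}\label{lem:sum}
Let $J\geq0$ be an integer and $H\geq0$.
Suppose that $0<m_1\leq\dots\leq m_{J+1}\leq M$ and $d_1,\dots,d_J\in[1,e^H]$ satisfy
\begin{equation}\label{eq:rule}
\big(16m_{j-1}^2-m_{j+1}^2\big)d_j\leq m_{j+1}^2d_{j-1},\quad\forall j\in\Z_2^J.
\end{equation}
Then,
\begin{equation}\label{eq:sum}
\sum_{j=1}^{J+1}m_j\leq\frac{4M}{3}\left(5+\frac{H}{\ln15}\right).
\end{equation}
\end{lemma}

\begin{proof}\renewcommand{\qedsymbol}{}
See Appendix \ref{app:sum}.
\end{proof}

The idea is as follows.
If $m_{j+1}=m_{j-1}$, then \eqref{eq:rule} says that $\ln d_j$ falls by at least $\ln15$.
This guarantee deteriorates without bound as $m_{j+1}$ approaches $4m_{j-1}$, and is empty from there on.
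Hence it cannot be summed over the whole execution, and \cite{AKL} sums it only along stretches of slow growth.
We multiply it instead by $\max\{0,4m_{j-1}-m_{j+1}\}$.
This weight cancels the singularity.
Moreover, the weights add up to at least three times the total cost, up to boundary terms, so the sum bounds the total cost directly.

\begin{theorem}\label{thm:main}
Under Assumption \ref{assum}, run Algorithm \ref{alg:outer} from $z_0\in V_f(\rho)$ with $\epsilon>0$. Then:
\begin{enumerate}
\item The algorithm stops, with a finite index $j_{out}$.
\item $m_{j+1}\leq\lceil4n_\rho\rceil$ for all $j\in\Z_0^{j_{out}}$.
\item The total number $N_\cA\doteq\sum_{j=0}^{j_{out}}m_{j+1}$ of iterations of $\cA$ satisfies
\begin{equation*}
N_\cA\leq\frac{4\lceil4n_\rho\rceil}{3}\left(5+\frac{1}{\ln15}\ln\Big(1+\frac{f(z_0)-f^*}{\epsilon}\Big)\right).
\end{equation*}
\end{enumerate}
\end{theorem}

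\begin{proof}\renewcommand{\qedsymbol}{}
See Appendix \ref{app:main}.
\end{proof}

Claims \textit{(i)} and \textit{(ii)} are those of \cite[Theorem 1]{AKL}.
Since $4/3<e/2$, claim \textit{(iii)} implies the remaining one, namely
\begin{equation*}
N_\cA\leq\frac{e\lceil4n_\rho\rceil}{2}\left\lceil5+\frac{1}{\ln15}\ln\Big(1+\frac{f(z_0)-f^*}{\epsilon}\Big)\right\rceil.
\end{equation*}

\begin{remark}
The factor $4/3$ in Lemma \ref{lem:sum} cannot be lowered.
For an integer $T\geq2$, take $J=T^2-1$, $M=4^{T-1}$, $H=(T-1)\ln15$ and
\begin{equation*}
m_j=4^{\lfloor(j-1)/T\rfloor},\qquad d_j=15^{\,T-1-(j\bmod T)}.
\end{equation*}
Then \eqref{eq:rule} holds, because $m_{j+1}=4m_{j-1}$ if $T$ divides $j$, and $d_{j-1}=15d_j$ otherwise.
The two sides of \eqref{eq:sum} are $T(4M-1)/3$ and $4M(T+4)/3$, whose ratio tends to $1$ as $T\to\infty$.
This concerns the lemma only: we do not claim that an AFOM generates these sequences.
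\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have proved the convergence theorem of \cite{AKL} in full, with a slightly smaller constant.
A single contraction estimate bounds the length of every run, and a single weighted sum bounds their total.
In particular, there is no need to show that the run lengths grow geometrically, or to group the restarts into blocks.

\appendix

\subsection{Proof of Property \ref{prop:run}}\label{app:run}

Suppose that the run reaches $k=\lceil4n_\rho\rceil\geq2$.
Then $k\geq n$, $\ell\geq1$ and $\ell+1\geq k/2\geq2n_\rho$.
Property \ref{prop:contraction}, applied at iteration $\ell$ with $x=x_\ell$ and $y=x_k$, gives
\begin{equation*}
4\big(f(x_\ell)-f(x_k)\big)\leq f(x_0)-f(x_k).
\end{equation*}
Subtracting $f(x_\ell)-f(x_k)$ from both sides yields the exit condition of Algorithm \ref{alg:inner}. \qed

\subsection{Proof of Lemma \ref{lem:sum}}\label{app:sum}

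Let $N\doteq\sum_{j=1}^{J+1}m_j$.
If $J\leq1$ then $N\leq2M$, so let $J\geq2$.
Define $h_j\doteq\ln d_j\in[0,H]$ and
\begin{equation*}
w_j\doteq\max\{0,\,4m_{j-1}-m_{j+1}\},\quad j\in\Z_2^J.
\end{equation*}
We claim that, for every $j\in\Z_2^J$,
\begin{equation}\label{eq:step}
w_j\ln15\leq w_j(h_{j-1}-h_j)+16(m_{j+1}-m_{j-1}).
\end{equation}
Write $a=m_{j-1}$ and $c=m_{j+1}\geq a$.
The claim is trivial if $w_j=0$.
Otherwise $w_j=4a-c>0$, and it follows from $\ln t\leq t-1$ and \eqref{eq:rule}:
\begin{align*}
\ln\frac{15d_j}{d_{j-1}}&\leq\frac{15c^2}{16a^2-c^2}-1\\
&=\frac{16(c-a)}{4a-c}\cdot\frac{c+a}{c+4a}\leq\frac{16(c-a)}{w_j}.
\end{align*}

We now add \eqref{eq:step} over $j\in\Z_2^J$.
Two of the three sums are immediate:
\begin{align*}
&\sum_{j=2}^Jw_j\geq\sum_{j=2}^J(4m_{j-1}-m_{j+1})\geq4(N-2M)-N,\\
&\sum_{j=2}^J(m_{j+1}-m_{j-1})\leq m_J+m_{J+1}\leq2M.
\end{align*}
For the third, note that $w_2\leq4m_1$ and that $w_{j+1}-w_j\leq4(m_j-m_{j-1})$ for $j\in\Z_2^{J-1}$, because $\{m_j\}$ is non-decreasing.
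Summing by parts,
\begin{align*}
\sum_{j=2}^Jw_j(h_{j-1}-h_j)&=w_2h_1+\sum_{j=2}^{J-1}(w_{j+1}-w_j)h_j-w_Jh_J\\
&\leq4m_1H+4H\sum_{j=2}^{J-1}(m_j-m_{j-1})\\
&\leq4MH.
\end{align*}
Therefore $(3N-8M)\ln15\leq4MH+32M$, that is,
\begin{equation*}
N\leq\frac{4M}{3}\left(2+\frac{8+H}{\ln15}\right).
\end{equation*}
Since $\ln15>8/3$, this proves \eqref{eq:sum}. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $M\doteq\lceil4n_\rho\rceil$.
By \eqref{eq:best}, the values $f(z_j)$ do not increase, so every $z_j$ lies in $V_f(\rho)$.

Suppose that the algorithm reaches index $j$ with $m_j\leq M$, as it does for $j=0$.
If $j\leq1$, then $s_j=0$.
If $j\geq2$, the previous exit test failed, so the denominator in $s_j$ is positive.
In view of \eqref{eq:best}, Property \ref{prop:contraction} applies with $x_0=z_{j-2}$, $k=m_{j-1}$, $x=z_{j-1}$ and $y=z_j$, and gives $s_j\leq n_\rho/(m_{j-1}+1)$.
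In both cases $4s_jm_{j-1}\leq M$, and hence $n_j\leq M$.
By Property \ref{prop:run}, the next call terminates and
\begin{equation}\label{eq:chain}
\max\{m_j,4s_jm_{j-1}\}\leq m_{j+1}\leq M.
\end{equation}
By induction, every call terminates and satisfies \eqref{eq:chain}, which proves \textit{(ii)}.

Whenever the exit test of Algorithm \ref{alg:outer} fails, $f$ has decreased by more than $\epsilon$.
Since $f\geq f^*$, this happens finitely often, which proves \textit{(i)}.

For \textit{(iii)}, take $J=j_{out}$ and
\begin{equation*}
d_j=\frac{f(z_{j-1})-f(z_j)}{\epsilon},\quad H=\ln\Big(1+\frac{f(z_0)-f^*}{\epsilon}\Big).
\end{equation*}
The first $J$ exit tests fail and no decrease exceeds $f(z_0)-f^*$, so $d_1,\dots,d_J\in[1,e^H]$.
By \eqref{eq:chain}, $1\leq m_1\leq\dots\leq m_{J+1}\leq M$ and, for $j\in\Z_2^J$,
\begin{equation*}
m_{j+1}^2\geq16m_{j-1}^2s_j^2=\frac{16m_{j-1}^2d_j}{d_{j-1}+d_j},
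\end{equation*}
which is \eqref{eq:rule}.
Lemma \ref{lem:sum} now gives the claim. \qed

\begin{thebibliography}{99}

\bibitem{Nesterov83}
Y.~Nesterov, ``A method of solving a convex programming problem with convergence rate $O(1/k^2)$,'' \emph{Sov. Math. Dokl.}, vol.~27, no.~2, pp.~372--376, 1983.

\bibitem{Beck09}
A.~Beck and M.~Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sciences}, vol.~2, no.~1, pp.~183--202, 2009.

\bibitem{ODonoghue}
B.~O'Donoghue and E.~Cand\`es, ``Adaptive restart for accelerated gradient schemes,'' arXiv:1204.3982, 2012.

\bibitem{Necoara}
I.~Necoara, Y.~Nesterov, and F.~Glineur, ``Linear convergence of first order methods for non-strongly convex optimization,'' arXiv:1504.06298, 2015.

\bibitem{Fercoq}
O.~Fercoq and Z.~Qu, ``Adaptive restart of accelerated gradient methods under local quadratic growth condition,'' arXiv:1709.02300, 2017.

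\bibitem{Roulet}
V.~Roulet and A.~d'Aspremont, ``Sharpness, restart and acceleration,'' arXiv:1702.03828, 2017.

\bibitem{Renegar}
J.~Renegar and B.~Grimmer, ``A simple nearly-optimal restart scheme for speeding-up first order methods,'' arXiv:1803.00151, 2018.

\bibitem{Wu}
Y.~Wu and B.~Grimmer, ``A parameter-free restart scheme with only a parallelizable $\log\log(1/\epsilon)$ overhead,'' arXiv:2605.30502, 2026.

\bibitem{AKL19}
T.~Alamo, P.~Krupa, and D.~Limon, ``Restart FISTA with global linear convergence,'' in \emph{Proc. 18th European Control Conference}, 2019, pp.~1969--1974. Extended version: arXiv:1906.09126.

\bibitem{Aujol}
J.-F.~Aujol, L.~Calatroni, C.~Dossal, H.~Labarri\`ere, and A.~Rondepierre, ``Parameter-free FISTA by adaptive restart and backtracking,'' arXiv:2307.14323, 2023.

\bibitem{AKL}
T.~Alamo, P.~Krupa, and D.~Limon, ``Restart of accelerated first order methods with linear convergence under a quadratic functional growth condition,'' arXiv:2102.12387, 2021. Numbering follows the revised version.

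\bibitem{Zinkevich}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. 20th International Conference on Machine Learning}, 2003, pp.~928--936.

\end{thebibliography}

\end{document}
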